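\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,float,algorithm,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Lik}{\mathrm{L}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tv}[1]{\| #1 \|_{\mathrm{TV}}}

\title{NEO-MCMC: Ergodicity from a Telescoping Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NEO-MCMC samples a distribution $\pi$ by repeatedly resampling weighted orbits of an invertible map. Thin et al.\ (2021) proved that it is Harris positive, converges in total variation and obeys the law of large numbers from every initial point, and is uniformly geometrically ergodic, with an explicit rate, when the orbit weights are bounded. This paper derives all these statements from one coupling. Two copies of the sampler share their random numbers, and the weight of each is bounded by the total weight seen so far. The resulting bound on the probability that they have not met is a product that telescopes. No recurrence theory, minorization condition or martingale is needed.
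\end{abstract}

\section{Introduction}

Let $\pi=\rho\Lik/Z$ be a target density on $\R^d$, where $\rho$ is a probability density that can be simulated, $\Lik$ is a nonnegative function and $Z=\int\rho\Lik\in(0,\infty)$ is unknown. Building on \citet{rotskoff}, \citet{neo} attach to each point $x$ a weight computed along the orbit of $x$ under an invertible map. Their NEO-MCMC sampler runs iterated sampling importance resampling (i-SIR; \citealp{pmcmc}) with these weights and outputs a point of the selected orbit. Their main result is the convergence of this sampler, stated in two parts. Their Theorem~4 gives ergodicity from every initial point with no condition on the weights, and their Theorem~5 gives a uniform geometric rate for bounded weights.

Bounded weights are well understood. The rate comes from a minorization of the i-SIR kernel; see \citet{alv}, \citet{ldm} and \citet{samsonov}. The exact rate was recently identified by \citet{bdr}. Most of the work lies in the unbounded case, where the chain is not geometrically ergodic \citep{alv}. There, \citet{neo} appeal to the theory of Harris chains \citep{tierney,dmps}.

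For the independent Metropolis--Hastings sampler, that theory can be avoided by giving two chains the same random numbers \citep{liu,rr,djkw}. The chain with the larger weight remains the heavier one until the two meet, so the meeting time is geometric. This fails for i-SIR: the lighter chain may accept a very heavy candidate which the other refuses, and meeting then becomes harder. We show that a crude bound on these increases suffices. The paper makes three contributions.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item We bound the probability that two coupled chains differ at time $n$ by $\PE[R_0/R_n]$, where $R_0$ is the larger initial weight and $R_n-R_0$ is the total weight proposed up to time $n$.
\item We deduce Theorems~4 and~5 of \citet{neo} in full. Beyond elementary probability, we use only Kolmogorov's zero-one law and Birkhoff's theorem. Remark~\ref{rem:birkhoff} removes the latter for the bounded test functions of the original statement.
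\item The same argument gives a slightly better constant for bounded weights, and an explicit bound of order $1/(nN)$, after $n$ steps with $N$ orbits, for weights with a finite second moment.
\end{enumerate}

\section{NEO-IS weights}

We work under the assumptions of \citet{neo}. Let $\T$ be a $\mathrm{C}^1$-diffeomorphism of $\R^d$, and let $(\varpi_k)_{k\in\mathbb{Z}}$ be a finitely supported nonnegative sequence with $\varpi_0>0$ and sum $\Omega$. If $X\sim\rho$, then $\T^k(X)$ has density $\rho_k=(\rho\circ\T^{-k})\,|\det\nabla\T^{-k}|$. With the convention $0/0=0$, set
\[
\rho_\T=\Omega^{-1}\sum_k\varpi_k\rho_k\;,\qquad
w_k(x)=\frac{\varpi_k\,\rho(\T^k(x))}{\Omega\,\rho_\T(\T^k(x))}\;,\qquad
\widehat Z_x=\sum_k w_k(x)\Lik(\T^k(x))\;.
\]
We call $W(x)=\widehat Z_x/Z<\infty$ the \emph{weight} of $x$. Densities are identified with the corresponding measures, $\mu(f)$ denotes $\int f\,\rmd\mu$, and all sets and functions are Borel. Define
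\[
\tpi=W\rho\;,\qquad E=\rho(W^2)\;,\qquad M=\sup_{x\in\R^d}W(x)\;.
\]
The constants $E$ and $M$, written $E_\T^\varpi$ and $M_\T^\varpi$ by \citet{neo}, may be infinite. A point on the orbit of $x$ is selected by the kernel
\[
Q(x,\cdot)=\widehat Z_x^{-1}\sum_k w_k(x)\Lik(\T^k(x))\,\delta_{\T^k(x)}\;,
\]
where we take $Q(x,\cdot)=\delta_x$ if $\widehat Z_x=0$. The orbits enter the analysis only through the following identity, due to \citet{neo}.

\begin{lemma}\label{lem:is}
We have $\rho(W)=1$, so that $\tpi$ is a probability density, and $\tpi Q=\pi$.
\end{lemma}
Appendix~\ref{app:is} reproves it. In particular, $M\geq1$ and $E\leq M$.

\section{NEO-MCMC algorithm}

Fix $N\geq2$. From a state $y$, the sampler sets $X^1=y$, draws $X^2,\dots,X^N$ independently from $\rho$, and moves to $X^i$ with probability $W(X^i)/\sum_{j=1}^N W(X^j)$. If all $N$ weights vanish, we let it stay at $y$. Denote this kernel by $P$ and the resulting chain by $(Y_n)$. The output at time $n$ is a fresh draw $U_n\sim Q(Y_n,\cdot)$.

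We write $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$.\footnote{\citet{neo} also use the supremum over $\|f\|_\infty\leq1$, which is twice as large. Their Theorem~5 has to be read with the present normalization, as the case $n=0$ shows.} A kernel with invariant probability $\tpi$ is \emph{Harris positive} if, from every initial point, each set $A$ with $\tpi(A)>0$ is almost surely visited infinitely often. The next two statements contain Theorems~4 and~5 of \citet{neo}, respectively.

\begin{theorem}\label{thm:erg}
The kernel $P$ is $\tpi$-reversible and Harris positive, and $\tpi Q=\pi$. For every $y\in\R^d$,
\[
\tv{P^nQ(y,\cdot)-\pi}\leq\tv{P^n(y,\cdot)-\tpi}\longrightarrow0\qquad\text{as }n\to\infty\;.
\]
For every initial point $Y_0=y$ and every $\pi$-integrable $g:\R^d\to\R$, we have $n^{-1}\sum_{i=1}^ng(U_i)\to\pi(g)$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:unif}
If $M<\infty$, then for all $y\in\R^d$ and $n\geq0$,
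\[
\tv{P^nQ(y,\cdot)-\pi}\leq\tv{P^n(y,\cdot)-\tpi}
\leq\Big(1-\frac{N-1}{M+E+N-2}\Big)^n
\leq\Big(1-\frac{N-1}{2M+N-2}\Big)^n\;.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:erg} and~\ref{app:unif}. Both use Algorithm~\ref{algo}, which splits a transition into two stages. A candidate is chosen without looking at the current state, and is then accepted by a rule of the type of \citet{barker}.

\begin{algorithm}[H]
\caption{Step $n\geq1$ of NEO-MCMC, in two stages}\label{algo}
\textbf{Stage 1: Draw the noise} $\zeta_n=(S_n,C_n,\xi_n,\eta_n)$, independently of the past.
\begin{enumerate}
\item Draw $X_n^2,\dots,X_n^N$ independently from $\rho$, and set $S_n=\sum_{j=2}^NW(X_n^j)$.
\item Choose the candidate $C_n=X_n^j$ with probability $W(X_n^j)/S_n$. If $S_n=0$, take $C_n=X_n^2$.
\item Independently, draw two independent uniform variables $\xi_n,\eta_n$ on $(0,1)$.
\end{enumerate}
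\textbf{Stage 2: Update and output.}
\begin{enumerate}[start=4]
\item Set $Y_n=C_n$ if $\xi_n\{W(Y_{n-1})+S_n\}<S_n$, and $Y_n=Y_{n-1}$ otherwise.
\item Use $\eta_n$ to draw $U_n$ from $Q(Y_n,\cdot)$, by inversion on the orbit index $k$.
\end{enumerate}
\end{algorithm}

Given the proposals, with $S_n>0$, the index $j\geq2$ is chosen and accepted with probability
\[
\frac{W(X_n^j)}{S_n}\cdot\frac{S_n}{W(Y_{n-1})+S_n}=\frac{W(X_n^j)}{W(Y_{n-1})+S_n}\;.
\]
If $S_n=0$, the chain does not move. Hence Algorithm~\ref{algo} realizes $P$.

Now run two trajectories with the same i.i.d.\ noise $(\zeta_n)$. The first, $(Y_n,U_n)$, starts from $Y_0=y$. The second, $(Y_n^*,U_n^*)$, starts from $Y_0^*\sim\tpi$, independent of the noise. Put
\[
R_0=\max\{W(y),W(Y_0^*)\}\;,\qquad R_n=R_0+S_1+\dots+S_n\;.
\]
Since $\tpi$ gives no mass to $\{W=0\}$, we have $R_0>0$ almost surely.

\begin{lemma}\label{lem:couple}
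For all $y\in\R^d$ and $n\geq0$,
\begin{equation}\label{eq:main}
\PP(Y_n\neq Y_n^*)\leq\PE[R_0/R_n]\;.
\end{equation}
The right-hand side tends to $0$, and almost surely $(Y_n,U_n)=(Y_n^*,U_n^*)$ for all large $n$. If $M<\infty$, then also $\PP(Y_n\neq Y_n^*)\leq\lambda^n$, where $\lambda=\PE[M/(M+S_1)]$.
\end{lemma}
The proof is in Appendix~\ref{app:couple}.

\begin{remark}\label{rem:poly}
Inequality \eqref{eq:main} is quantitative even when $M=\infty$. We check in Appendix~\ref{app:unif} that if $E<\infty$, then for all $y\in\R^d$ and $n\geq1$,
\[
\tv{P^n(y,\cdot)-\tpi}\leq\frac{W(y)+2E-1}{n(N-1)}\;.
\]
\end{remark}

\section{The coupling and earlier proofs}

The original proof has five stages. It establishes irreducibility by Jensen's inequality. It rewrites $P$ as a Metropolis kernel, to obtain Harris recurrence from \citet[Corollary~2]{tierney}. It applies the convergence theorem and the law of large numbers for Harris chains. It passes from $(Y_n)$ to $(U_n)$ by a strong law for martingales. Finally, it treats bounded weights by a minorization and Doeblin's theorem.

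Here Lemma~\ref{lem:couple} does the work of all five. It holds for every initial point, so no exceptional null set has to be removed. It couples the outputs together with the states, so they need no separate treatment. Irreducibility and Harris recurrence become consequences. The saving is in Theorem~\ref{thm:erg} and in having one argument for both theorems. Taken alone, Theorem~\ref{thm:unif} with the constant $2M$ already has a proof of comparable length \citep[Section~4]{alv}.

Several ingredients are borrowed.
\begin{itemize}
\item Reversibility is proved by the usual exchangeability argument, as in \citet{neo}.
\item Sharing the random numbers goes back at least to \citet{liu}. Coupled i-SIR chains are used by \citet{ruiz}, under bounded weights.
\item The telescoping product is the one behind weighted reservoir sampling \citep{chao}, where the $n$th item replaces the stored one with probability $S_n/R_n$. Our observation is that whenever such a reservoir replaces its item, both chains accept. We have not found this comparison in the literature.
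\item Basing the law of large numbers for MCMC on Birkhoff's theorem is the approach of \citet{ag}. Another direct route to general convergence theorems is given by \citet{forre}. These works give criteria for general kernels. Using the structure of i-SIR leaves us with no such criterion to prove or verify.
\item The number $\lambda$ is the exact i-SIR rate of \citet[Proposition~2.8]{bdr}, who state it with the essential supremum of the weight in place of $M$.
\end{itemize}

\section{Conclusion}

A proposal can make the next meeting of two NEO-MCMC chains harder only by being heavy, and a heavy proposal is likely to make them meet at once. The telescoping product balances these two effects, and both convergence theorems follow from it. Like those theorems, the argument concerns independent proposals. It does not cover the variant with dependent proposals, where the candidates depend on the current state.

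\begin{thebibliography}{99}
\bibitem[Andrieu et~al., 2010]{pmcmc}
Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72(3):269--342.

\bibitem[Andrieu et~al., 2018]{alv}
Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24(2):842--872. arXiv:1312.6432.

\bibitem[Asmussen and Glynn, 2011]{ag}
Asmussen, S. and Glynn, P.~W. (2011). A new proof of convergence of MCMC via the ergodic theorem. \emph{Statist. Probab. Lett.}, 81(10):1482--1485.

\bibitem[Barker, 1965]{barker}
Barker, A.~A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Aust. J. Phys.}, 18:119--133.

\bibitem[Bertholom et~al., 2026]{bdr}
Bertholom, F., Douc, R., and Roueff, F. (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

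\bibitem[Chao, 1982]{chao}
Chao, M.~T. (1982). A general purpose unequal probability sampling plan. \emph{Biometrika}, 69(3):653--656.

\bibitem[Deligiannidis et~al., 2024]{djkw}
Deligiannidis, G., Jacob, P.~E., Khribch, E.~M., and Wang, G. (2024). On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.

\bibitem[Douc et~al., 2018]{dmps}
Douc, R., Moulines, E., Priouret, P., and Soulier, P. (2018). \emph{Markov Chains}. Springer.

\bibitem[Durrett, 2019]{durrett}
Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press.

\bibitem[Forr\'e, 2026]{forre}
Forr\'e, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

\bibitem[Garsia, 1965]{garsia}
Garsia, A.~M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. \emph{J. Math. Mech.}, 14:381--382.

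\bibitem[Katok and Hasselblatt, 1995]{kh}
Katok, A. and Hasselblatt, B. (1995). \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press.

\bibitem[Lindsten et~al., 2015]{ldm}
Lindsten, F., Douc, R., and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Stat.}, 42(3):775--785.

\bibitem[Liu, 1996]{liu}
Liu, J.~S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Stat. Comput.}, 6(2):113--119.

\bibitem[Roberts and Rosenthal, 2011]{rr}
Roberts, G.~O. and Rosenthal, J.~S. (2011). Quantitative non-geometric convergence bounds for independence samplers. \emph{Methodol. Comput. Appl. Probab.}, 13:391--403.

\bibitem[Rotskoff and Vanden-Eijnden, 2019]{rotskoff}
Rotskoff, G.~M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. \emph{Phys. Rev. Lett.}, 122:150602.

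\bibitem[Ruiz et~al., 2021]{ruiz}
Ruiz, F.~J.~R., Titsias, M.~K., Cemgil, T., and Doucet, A. (2021). Unbiased gradient estimation for variational auto-encoders using coupled Markov chains. In \emph{UAI}. arXiv:2010.01845.

\bibitem[Samsonov et~al., 2022]{samsonov}
Samsonov, S., Lagutin, E., Gabri\'e, M., Durmus, A., Naumov, A., and Moulines, E. (2022). Local-global MCMC kernels: the best of both worlds. In \emph{NeurIPS}. arXiv:2111.02702.

\bibitem[Thin et~al., 2021]{neo}
Thin, A., Janati, Y., Le~Corff, S., Ollion, C., Doucet, A., Durmus, A., Moulines, E., and Robert, C. (2021). NEO: Non equilibrium sampling on the orbit of a deterministic transform. arXiv:2103.10943.

\bibitem[Tierney, 1994]{tierney}
Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Ann. Statist.}, 22(4):1701--1762.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Standard facts}

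We use two textbook results \citep[see][]{durrett}, both only for the almost sure statements of Theorem~\ref{thm:erg}.
\begin{itemize}
\item \emph{Kolmogorov's zero-one law.} Let $(\zeta_n)$ be independent. A real random variable which, for every $m$, is almost surely equal to a function of $(\zeta_n)_{n>m}$ is almost surely constant.
\item \emph{Birkhoff's theorem.} If $(F_n)_{n\geq1}$ is a stationary sequence of integrable random variables, then $n^{-1}\sum_{i=1}^nF_i$ converges almost surely to a random variable with mean $\PE[F_1]$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:is}}\label{app:is}

Set $r=\pi/\rho_\T$. As $\varpi_0>0$, $\pi$ vanishes wherever $\rho_\T$ does, so $r\rho_\T=\pi$. For bounded $f\geq0$, the definitions give $W(x)\,Qf(x)=\Omega^{-1}\sum_k\varpi_k\,(rf)(\T^k(x))$. Integrating against $\rho$,
\[
\rho(W\,Qf)=\Omega^{-1}\sum_k\varpi_k\,\rho_k(rf)=\rho_\T(rf)=\pi(f)\;.
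\]
This is $\tpi Q=\pi$, and $f=1$ gives $\rho(W)=1$. \qed

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

At time $k$, each chain is at its initial point or at some $C_i$ with $i\leq k$, and $W(C_i)\leq S_i$. So both weights are at most $B_k=\min\{R_k,M\}$. Consequently, if
\[
\xi_k<\frac{S_k}{B_{k-1}+S_k}\;,
\]
then both chains move to $C_k$, and their states and outputs agree from time $k$ on. Conditionally on $Y_0^*$ and $(S_k)_{k\geq1}$, these thresholds are fixed and the $\xi_k$ are independent and uniform. Hence
\begin{equation}\label{eq:prod}
\PP(Y_n\neq Y_n^*)\leq\PE\bigg[\prod_{k=1}^n\frac{B_{k-1}}{B_{k-1}+S_k}\bigg]
\leq\PE\bigg[\prod_{k=1}^n\frac{R_{k-1}}{R_k}\bigg]=\PE\bigg[\frac{R_0}{R_n}\bigg]\;,
\end{equation}
where the second inequality holds because $b\mapsto b/(b+S_k)$ is nondecreasing on $(0,\infty)$.

The $S_k$ are i.i.d.\ and nonnegative, with mean $N-1>0$ by Lemma~\ref{lem:is}. Thus $R_n\to\infty$ almost surely, and $\PE[R_0/R_n]\to0$ by dominated convergence. Since the chains stay together once they meet, they almost surely agree for all large $n$.

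If $M<\infty$, bound $B_{k-1}$ by $M$ instead of $R_{k-1}$ in \eqref{eq:prod}. The factors are then independent with mean $\lambda$, which gives $\lambda^n$. \qed

\subsection{Proof of Theorem~\ref{thm:erg}}\label{app:erg}

The identity $\tpi Q=\pi$ is part of Lemma~\ref{lem:is}.

\paragraph{Reversibility.}
Let $X^1,\dots,X^N$ be independent with law $\rho$, and let $f:\R^d\times\R^d\to\R_+$ vanish on the diagonal. The $N-1$ new proposals contribute equally, so
\[
\iint\tpi(\rmd y)P(y,\rmd x)f(y,x)=(N-1)\,\PE\bigg[\frac{W(X^1)W(X^2)}{W(X^1)+\dots+W(X^N)}\,f(X^1,X^2)\bigg]\;.
\]
Exchanging $X^1$ and $X^2$ shows that $\tpi(\rmd y)P(y,\rmd x)$ is symmetric off the diagonal. On the diagonal, symmetry is automatic. Hence $P$ is $\tpi$-reversible, and $Y_n^*\sim\tpi$ for every $n$.

\paragraph{Convergence in total variation.}
Since $\tpi Q=\pi$ and $0\leq Q(\cdot,A)\leq1$ for every $A$, and since $Y_n\sim P^n(y,\cdot)$ and $Y_n^*\sim\tpi$,
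\begin{equation}\label{eq:tv}
\tv{P^nQ(y,\cdot)-\pi}\leq\tv{P^n(y,\cdot)-\tpi}\leq\PP(Y_n\neq Y_n^*)\;.
\end{equation}
The right-hand side tends to $0$ by Lemma~\ref{lem:couple}.

\paragraph{Law of large numbers and Harris positivity.}
The law of $(Y_m^*,\zeta_{m+1},\zeta_{m+2},\dots)$ does not depend on $m\geq0$. In particular, $(Y_n^*,U_n^*)_{n\geq1}$ is stationary. Let $F$ be a real function such that $F_n=F(Y_n^*,U_n^*)$ is integrable. By Birkhoff's theorem, $n^{-1}\sum_{i=1}^nF_i$ converges almost surely to a limit $\ell$ with mean $\PE[F_1]$.

For any $m\geq0$, start a trajectory from $y$ at time $m$ and drive it by $(\zeta_n)_{n>m}$. By Lemma~\ref{lem:couple}, applied from time $m$, it eventually coincides with the stationary trajectory. So the averages of $F$ along it also converge to $\ell$. Thus, for every $m$, $\ell$ is almost surely a function of $(\zeta_n)_{n>m}$, and the zero-one law gives $\ell=\PE[F_1]$. The case $m=0$ now reads
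\[
\frac1n\sum_{i=1}^nF(Y_i,U_i)\longrightarrow\PE[F(Y_1^*,U_1^*)]\qquad\text{almost surely.}
\]
Taking $F(x,u)=g(u)$ gives the law of large numbers, because $U_1^*\sim\tpi Q=\pi$. Taking $F(x,u)=\mathbf{1}_A(x)$ shows that $(Y_n)$ visits $A$ with limiting frequency $\tpi(A)$, hence infinitely often if $\tpi(A)>0$. \qed

\begin{remark}\label{rem:birkhoff}
For bounded $F$, Birkhoff's theorem can be replaced by the following lines, adapted from the classical maximal argument \citep{garsia,kh}. Define $\ell$ as the upper limit of $n^{-1}\sum_{i=1}^nF_i$. It is almost surely constant, by the reasoning above. Let $c<\ell$ and $G_n=\max_{1\leq k\leq n}\sum_{i=1}^k(F_i-c)$, so that $G_n\uparrow\infty$ almost surely. We have $G_{n+1}=F_1-c+\max\{G_n',0\}$, where $G_n'$ is built in the same way from $F_2,F_3,\dots$ and has the law of $G_n$. By dominated convergence,
\[
0\leq\PE[G_{n+1}]-\PE[G_n]=\PE[F_1]-c+\PE[\max\{-G_n,0\}]\longrightarrow\PE[F_1]-c\;.
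\]
Hence $\ell\leq\PE[F_1]$. Applying this also to $-F$ shows that the averages converge to $\PE[F_1]$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:unif} and Remark~\ref{rem:poly}}\label{app:unif}

Assume $E<\infty$. Let $a>0$, and let $S$ be a sum of $m\geq1$ independent copies of $W(X)$ with $X\sim\rho$. Then $\PE[S]=m$ and $\PE[S^2]=m(E+m-1)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\PE\Big[\frac{S}{a+S}\Big]\geq\frac{\PE[S]^2}{\PE[S(a+S)]}=\frac{m}{a+E+m-1}\;.
\end{equation}
If $M<\infty$, take $a=M$ and $m=N-1$ to obtain $1-\lambda\geq(N-1)/(M+E+N-2)$. Theorem~\ref{thm:unif} follows from \eqref{eq:tv}, Lemma~\ref{lem:couple} and $E\leq M$.

For Remark~\ref{rem:poly}, apply \eqref{eq:cs} conditionally on $R_0$, with $a=R_0$ and $m=n(N-1)$. Since $E\geq\rho(W)^2=1$, this yields $\PE[R_0/R_n]\leq(\PE[R_0]+E-1)/m$. Moreover $\PE[R_0]\leq W(y)+\tpi(W)=W(y)+E$, and \eqref{eq:main} and \eqref{eq:tv} give the stated bound. \qed

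\end{document}
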